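# Triangular Complements of Minimally Rigid Formations: Rigidity in Four Dimensions and the Fewest Added Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triangular complement of a graph $G$ joins the pairs of vertices at distance two, and adding it to $G$ gives the square $G^2$. Huang, Yu and Wu used it to extend a shape control law from three agents to many, and their simulations favored minimally rigid graphs with a small complement. This paper asks how small the complement can be and how much rigidity it adds. We prove that if $G$ is generically rigid in the plane, then $G^2$ is generically rigid in $\mathbb R^4$. Four cannot be replaced by five. It follows that the triangular complement of a minimally rigid graph on $n\ge4$ vertices has at least $2n-7$ edges. All cases of equality are determined, and for $n\ge7$ the only one is the square of a path.

## 1. Introduction

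A team of vehicles in the plane can hold its shape by maintaining a suitable set of $2n-3$ distances, the edges of a minimally rigid graph. Huang, Yu and Wu [1] studied such formations when the shape is prescribed and the scale is free. Their scale function uses the cosine law, so it needs the third side of each triangle spanned by two neighboring edges. The missing third sides form the *triangular complement* $G'$, and $G+G'=G^2$. On the evidence of simulations, they conjectured that a smaller complement gives a lower cost.

This suggests asking which minimally rigid graph has the smallest complement. For a zigzag strip of triangles, $G'$ has $2n-7$ edges, so $G^2$ has $4n-10$. That is exactly the number of edges of a minimally rigid graph in four dimensions. We show that this is no coincidence: *adding the triangular complement to any graph that is rigid in the plane makes it rigid in $\mathbb R^4$.*

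Earlier work on the rigidity of squares starts from connectivity, or concerns dimension at most three. Anderson et al. [2] showed that squares of 2-edge-connected graphs are globally rigid in the plane. Gortler, Gotsman, Liu and Thurston [3] proved that squares of $(d+1)$-connected graphs are generically universally rigid in $\mathbb R^d$. The molecular theorem of Katoh and Tanigawa [4] decides the rigidity of squares in $\mathbb R^3$. Jordán and Tanigawa [5], following questions of Cheung and Whiteley, studied $G^d$ and $G^{d-1}$ in $\mathbb R^d$. Jackson, Jordán and Villányi [6] recently gave connectivity conditions for clique-covered graphs in $\mathbb R^3$. Our theorem is not a consequence of connectivity: a minimally rigid graph is at most 3-connected, and 3-connectivity does not suffice (Section 6).

On the counting side, Bickle and Che [7] and Dankelmann [8] proved extremal distance properties of powers of paths among maximal $k$-degenerate graphs. For $k=2$ these are the minimally rigid graphs built by repeatedly attaching a vertex of degree two, and for them our lower bound is an easy induction. The difficulty lies in graphs of minimum degree three.

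Section 2 fixes notation and Section 3 states the problem. Section 4 proves the rigidity theorem, and Section 5 finds the extremal graphs. Section 6 gives an application and examples, and Section 7 concludes.

## 2. Preliminary

Graphs $G=(V,E)$ are finite and simple, and $n=|V|$. For $Y\subseteq V$ we use the following notation.

- $N(Y)$ is the set of vertices outside $Y$ with a neighbor in $Y$. We put $N[Y]=Y\cup N(Y)$ and $b(Y)=|N(Y)|$.
- $d_Y(v)$ is the number of neighbors of $v$ in $Y$.
- $e(Y)$ counts the edges with both ends in $Y$, and $e^+(Y)$ counts those with at least one end in $Y$.

A realization $z:V\to\mathbb R^d$ is *generic* if its coordinates are algebraically independent over $\mathbb Q$. A *motion* is a map $w:V\to\mathbb R^d$ with $\langle w_u-w_v,z_u-z_v\rangle=0$ for all $uv\in E$. An *infinitesimal isometry* is a map $\xi(z)=Sz+t$ with $S$ skew-symmetric. The graph is *$d$-rigid* if, at a generic realization, every motion is the restriction of an infinitesimal isometry.

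We use the following standard facts in $\mathbb R^4$; see [9].

- Complete graphs are 4-rigid. Adding a vertex with at least four neighbors preserves 4-rigidity.
- For $n\ge4$, the generic motion space has dimension at least 10, with equality exactly for 4-rigid graphs. Hence a 4-rigid graph has at least $4n-10$ edges.
- If a 4-rigid graph with $n\ge 4$ has exactly $4n-10$ edges, its edge equations are independent. Deleting $j$ edges then gives a motion space of dimension $10+j$, and any $l\ge4$ vertices span at most $4l-10$ edges.

*Minimally rigid* always means minimally 2-rigid. By the theorem of Pollaczek-Geiringer and Laman [10], a graph with $n\ge2$ is minimally rigid if and only if $|E|=2n-3$ and $e(Y)\le2|Y|-3$ whenever $|Y|\ge2$. A set with $|Y|\ge2$ and $e(Y)=2|Y|-3$ is *tight*. It induces a minimally rigid graph.

**Lemma 2.1.** *Let $G$ be minimally rigid.*

(a) *If $Y$ is tight, then $d_Y(v)\le2$ for all $v\notin Y$. The vertices $v\notin Y$ with $d_Y(v)=2$ are pairwise nonadjacent, and adding any set of them to $Y$ gives a tight set.*

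(b) *If two tight sets share at least two vertices, their intersection is tight.*

(c) *If $Y\neq\emptyset$ and $|V\setminus Y|\ge2$, then $b(Y)\ge2$.*

*Proof.* For (a), apply the edge bound to the enlarged set. For (b), use $e(X\cap Y)\ge e(X)+e(Y)-e(X\cup Y)$. Part (c) holds because a minimally rigid graph with $n\ge3$ is 2-connected. ∎

## 3. The triangular complement and its size

**Definition 3.1** ([1]). The *triangular complement* of $G$ is the graph $G'=(V,E')$ whose edges are the pairs at distance exactly two in $G$. The *square* of $G$ is $G^2=(V,E\cup E')$.

The *strip* $T_n$ has vertices $1,\dots,n$ and edges $ij$ with $1\le|i-j|\le2$. It is the square of a path, and it is minimally rigid. Its triangular complement consists of the pairs with $|i-j|\in\{3,4\}$, so $|E'|=2n-7$ for $n\ge4$. For $n\ge6$, vertex 1 has degree four in $T_n^2$, so $T_n^2$ is not 5-rigid.

**Problem 3.1.**

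- Find the largest $d$ such that $G^2$ is $d$-rigid for every 2-rigid graph $G$.
- Find the minimum of $|E'|$ over minimally rigid graphs on $n$ vertices, and all graphs that attain it.

## 4. Rigidity of the square in four dimensions

**Theorem 4.1.** *If $G$ is 2-rigid, then $G^2$ is 4-rigid.*

Four lemmas precede the proof. We split $\mathbb R^4=\mathbb R^2\times\mathbb R^2$. The rigidity of $G$ will control the first two coordinates of a motion, and the cliques $N[v]$ of $G^2$ will control the last two. The cliques alone can fail to do this near certain sets, called cores. We repair the failure by sending those sets to infinity.

### 4.1. Cores and partitions

Let $G$ be minimally rigid with minimum degree at least three. For $|Y|\ge2$ define the nonnegative integers
$$s_1(Y)=2|Y|-3-e(Y),\qquad s_2(Y)=2|N[Y]|-3-e^+(Y),\qquad s(Y)=s_1(Y)+s_2(Y).$$
Since $e^+(Y)=e(Y)+\sum_{y\in N(Y)}d_Y(y)$ and $\sum_{v\in Y}\deg v=e(Y)+e^+(Y)$, we have
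$$s_2(Y)=s_1(Y)+\sum_{y\in N(Y)}\bigl(2-d_Y(y)\bigr),\tag{1}$$
$$\sum_{v\in Y}(\deg v-4)=2b(Y)-6-s(Y).\tag{2}$$

**Definition 4.1.** A *core* is a set $W\ne V$ with $|W|\ge2$ and $s(W)=0$. Equivalently, $W$ is a proper tight set and each vertex of $N(W)$ has exactly two neighbors in $W$.

If $W$ is a core, Lemma 2.1(a) shows that $N[W]$ is tight and that $N(W)$ spans no edge. Also $N[W]\ne V$, since otherwise the vertices of $N(W)$ would have degree two.

Fix a family $\mathcal W$ of cores such that the sets $N[W]$, $W\in\mathcal W$, are pairwise disjoint and cover as many vertices as possible. It is empty only if $G$ has no core. The *blocks* are these sets $N[W]$, together with the singletons of the uncovered vertices. They partition $V$.

**Lemma 4.1.** *Let $V_1,\dots,V_m$ be a partition of $V$ into $m\ge2$ unions of blocks. Then*
$$\sum_{i=1}^m\bigl(7-2b(V_i)\bigr)\le6 .$$

*Proof.* Call a part *large* if it has at least two vertices. Call two distinct parts *adjacent* if an edge joins them.

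*Step 1: every part that is a core is adjacent to a large part.* Suppose that $V_i$ is a core and that every vertex of $N(V_i)$ is a part by itself. Then each block $N[W]$ either lies in $V_i$ or is disjoint from $N[V_i]$. Remove from $\mathcal W$ the cores of the first kind, if any, and add $V_i$. The new family covers more vertices, a contradiction.

*Step 2: if a large part $Y$ is adjacent to $c\ge1$ parts $C_1,\dots,C_c$ that are cores, then $s(Y)\ge c+1$.*

Suppose first that $s_1(Y)=0$. The set $Y\cap N[C_j]$ lies in $N(C_j)$ and so spans no edge. By Lemma 2.1(b) it is a single vertex. The two neighbors of this vertex in $C_j$ therefore have $d_Y=1$. All terms in (1) are nonnegative, so $s(Y)\ge2c\ge c+1$.

Now suppose that $s_1(Y)\ge1$. Put $k_j=|C_j\cap N(Y)|$, which is at least 2 because $C_j$ is a core. The set $N[Y]\cup\bigcup_jC_j$ spans all edges meeting $Y$ and all edges inside the $C_j$. Hence
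$$e^+(Y)+\sum_j(2|C_j|-3)\le 2|N[Y]|+2\sum_j(|C_j|-k_j)-3 .$$
This gives $s_2(Y)\ge\sum_j(2k_j-3)\ge c$, so again $s(Y)\ge c+1$.

*Step 3: summation.* By Step 2, no two core parts are adjacent. A large part $Y$ that is not a core has $s(Y)\ge1+c$, where $c\ge0$ counts the core parts adjacent to it. By Step 1, the sum of $s$ over the large parts is therefore at least the number of large parts.

A singleton part $\{v\}$ satisfies $\deg v-4\le2b(\{v\})-7$, because $\deg v\ge3$. Using (2) for the large parts, we obtain
$$-6=\sum_{v\in V}(\deg v-4)\le\sum_i\bigl(2b(V_i)-7\bigr)+\sum_{V_i\text{ large}}\bigl(1-s(V_i)\bigr)\le\sum_i\bigl(2b(V_i)-7\bigr).\qquad∎$$

**Remark 4.1.** The restriction to unions of blocks is needed. Take a triangle and attach a vertex of degree two to each side. Join two copies of this graph by matching their vertices of degree two. The partition into the two central triangles and six singletons gives the sum 8.

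### 4.2. The last two coordinates

Let $U$ be a finite set with generic points $(p_u,q_u)\in\mathbb R^2\times\mathbb R^2$, and let $J$ be the rotation of $\mathbb R^2$ through a right angle. For a nonempty finite family $(H_\alpha)$ of subsets of $U$, consider the linear system
$$\mu_u=t_\alpha+L_\alpha p_u+f_\alpha Jq_u\qquad(u\in H_\alpha).\tag{3}$$
The unknowns are $\mu_u\in\mathbb R^2$ for $u\in U$, and $\theta_\alpha=(t_\alpha,L_\alpha,f_\alpha)\in\mathbb R^2\times\mathbb R^{2\times2}\times\mathbb R\cong\mathbb R^7$.

The next count combines two known ones: Whiteley's count for scene analysis [11], and the truncation formula used by Lovász and Yemini [12] (see also [13]). We give a direct proof of the form we need.

**Lemma 4.2.** *The indices $\alpha$ can be partitioned into $m$ classes so that the solution space of (3) has dimension*
$$2|U|+7m-2\sum_{i=1}^m|X_i|,$$
*where $X_i$ is the union of the sets $H_\alpha$ in the $i$th class.*

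*Proof.* Put $\alpha$ and $\beta$ in one class if $\theta_\alpha=\theta_\beta$ in every solution. The system (3) for the family $(X_i)$ then has an isomorphic solution space. Fix a solution in which $\theta_1,\dots,\theta_m$ are pairwise distinct. It suffices to show that the $2\sum|X_i|$ equations of this merged system are independent.

We use a standard principle. Let $M(z)$ be a matrix of polynomials over $\mathbb Q$, and let $z$ be generic. If $\sigma^TM(z)=0$ and $M(z)x=0$, then
$$\sigma^T(\partial M)(z)\,x=0\tag{4}$$
for every partial derivative $\partial$. Indeed, the rank is constant near $z$, so $x$ extends to a smooth family of kernel vectors. Differentiate $Mx=0$ and multiply by $\sigma^T$.

A dependency among the merged equations is a family $\sigma_{iu}\in\mathbb R^2$, zero unless $u\in X_i$, such that
$$\sum_i\sigma_{iu}=0\quad\text{for each }u,$$
$$\sum_u\sigma_{iu}=0,\qquad\sum_u\sigma_{iu}p_u^T=0,\qquad\sum_u\langle\sigma_{iu},Jq_u\rangle=0\quad\text{for each }i.$$
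Applying (4) to the coordinates of $q_u$ gives $\sum_if_i\sigma_{iu}=0$. Thus $(f_i\sigma_{iu})$ is again a dependency, and so is $(g(f_i)\sigma_{iu})$ for every polynomial $g$. By interpolation, it suffices to treat a dependency $\sigma$ supported on a set $I$ of indices where $f_i$ has a single value $f$.

Consider the scalar system
$$h_u=c_i+\langle\ell_i,p_u\rangle\qquad(i\in I,\ u\in X_i)$$
in the unknowns $h_u,c_i\in\mathbb R$ and $\ell_i\in\mathbb R^2$. Each coordinate of $\mu_u-fJq_u$, with the matching entry of $t_i$ and row of $L_i$, is a solution. Each coordinate of $\sigma$ is a dependency.

For any dependency $\tau$ and any solution of the scalar system, applying (4) to the coordinates of $p_u$ gives $\sum_i\tau_{iu}\ell_i=0$. Consequently
$$\sum_i\tau_{iu}c_i=\sum_i\tau_{iu}\bigl(h_u-\langle\ell_i,p_u\rangle\bigr)=0 .$$
So the scalar dependencies are closed under multiplication by each of the six entries of $(t_i,L_i)$. These points of $\mathbb R^6$ are distinct for $i\in I$. By interpolation, the restriction of $\tau$ to a single index $i$ is a dependency, and the condition $\sum_i\tau_{iu}=0$ forces this restriction to vanish. Hence $\sigma=0$. ∎

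Return to $G$ and its blocks, and put
$$U=V\setminus\bigcup_{W\in\mathcal W}W,\qquad H_B=N[B]\cap U\quad\text{for each block }B.$$
All neighbors of a vertex outside $U$ lie in its own block. Hence $N(Y)\subseteq U$ whenever $Y$ is a union of blocks.

**Lemma 4.3.** *For the family $(H_B)$, the solution space of (3) has dimension at most 7. If one vertex $y\in N(B_0)$ is deleted from one set $H_{B_0}$, the dimension is at most 8.*

*Proof.* Lemma 4.2 gives a partition of $V$ into unions of blocks $V_1,\dots,V_m$, with $X_i=(V_i\cap U)\cup N(V_i)$. The dimension is therefore $\sum_i(7-2b(V_i))$. This equals 7 if $m=1$, and is at most 6 otherwise by Lemma 4.1.

Now apply Lemma 4.2 to the modified family. For the resulting partition, at most one $X_i$ is smaller than $(V_i\cap U)\cup N(V_i)$, and by at most one vertex. If $m\ge2$, the dimension is at most $6+2$. If $m=1$, nothing is lost, since $y$ remains in the set of its own block. ∎

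### 4.3. Sending the cores to infinity

Only part (a) of the next lemma is needed for Theorem 4.1. Parts (b) and (c) are used in Section 5.

**Lemma 4.4.** *Let $G$ be minimally rigid with minimum degree at least three. Suppose that the square of the induced graph $G[N[W]]$ is 4-rigid for each $W\in\mathcal W$. Then the following hold at a generic realization in $\mathbb R^4$.*

(a) *The motion space of $G^2$ has dimension at most 10.*

(b) *If $\mathcal W\ne\emptyset$, two edges can be deleted from $G^2$ so that the motion space has dimension at most 11.*

(c) *Let $\mathcal W=\emptyset$ and $xa\in E$. Let $D$ be a set of edges $ac\in E'$ for which $x$ is the only common neighbor of $a$ and $c$. Then the motion space of $G^2-D$ has dimension at most 11, and at most 10 if $\deg x=3$.*

*Proof.* (a) Write $z_v=(p_v,q_v)$. Give each block a *body* $K_B$, namely $K_B=B$ if $B=N[W]$, and $K_B=N[v]$ if $B=\{v\}$. Every body induces a 4-rigid subgraph of $G^2$.

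For each block $B=N[W]$ and each $y\in N(B)$, choose a neighbor of $y$ in $B$. That neighbor lies in $N(W)$, and we let $P_{B,y}$ be the pair of its neighbors in $W$. Both vertices of $P_{B,y}$ are adjacent to $y$ in $G^2$.

Take as unknowns vectors $w_u\in\mathbb R^4$ for $u\in U$ and one infinitesimal isometry $\xi_B$ for each block, subject to
$$w_u=\xi_B(z_u)\qquad(u\in K_B\cap U),\tag{5}$$
$$\langle w_y-\xi_B(z_y),\,z_r-z_y\rangle=0\qquad(B=N[W],\ y\in N(B),\ r\in P_{B,y}),\tag{6}$$
$$\langle w_u-w_v,\,z_u-z_v\rangle=0\qquad(uv\in E,\ u,v\in U).\tag{7}$$
Let $\Phi$ send a solution to $w$, extended to $V$ by $w_r=\xi_{N[W]}(z_r)$ for $r\in W\in\mathcal W$.

The image of $\Phi$ contains every motion of $G^2$. Indeed, a motion agrees with an infinitesimal isometry on each body, and (6) is then the equation of the edge $yr$. So it suffices to bound the dimension of the solution space of (5)–(7).

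The positions $z_r$ with $r\notin U$ occur only in (6). Replace them by $(0,\lambda q_r)$, divide (6) by $\lambda$, and let $\lambda\to\infty$. A minor that vanishes at the generic realization vanishes identically, so the rank does not increase. We may therefore bound the solution space of the limit system instead.

Write $w_u=(\nu_u,\mu_u)$ and
$$\xi_B(p,q)=\bigl(\eta_B(p)-L_B^Tq,\ \ t_B+L_Bp+f_BJq\bigr),$$
where $\eta_B$ is an infinitesimal isometry of the plane. In the limit, (6) says that
$$\mu_y-t_B-L_Bp_y-f_BJq_y$$
is orthogonal to the two independent vectors $q_r$, $r\in P_{B,y}$. Hence it is zero. Together with (5), this shows that $(\mu,\theta)$ solves (3) for the family $(H_B)$. By Lemma 4.3, it ranges over a space of dimension at most 7.

Now consider the limit solutions with $(\mu,\theta)=0$. For $r\in W\in\mathcal W$ put $\nu_r=\eta_{N[W]}(p_r)$, using the original generic point $p_r$. Then $\nu_v=\eta_B(p_v)$ for all $v\in K_B$, so $\nu$ determines every $\eta_B$. Each edge of $G$ lies inside $U$ or inside a block $N[W]$. Using (7) for the former, we see that $\nu$ is a motion of $G$ at the generic planar realization $p$. Since $G$ is 2-rigid, these solutions form a space of dimension at most 3. The total is at most $7+3=10$.

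(b) Choose a block $B=N[W]$ and a vertex $y\in N(B)$, which exists because $N[W]\ne V$. Delete the two edges from $y$ to $P_{B,y}$, and drop the corresponding equations (6). The deleted edges lie in no body, since $P_{B,y}$ meets only the body $B$, and no other equation uses them. The argument of (a) now applies with $y$ removed from $H_B$. Lemma 4.3 gives the bound $8+3$.

(c) The edges of $D$ lie in no body other than $N[x]$. Replace that body by $N[x]\setminus\{a\}$. The argument of (a) applies to $G^2-D$ with $a$ removed from $H_{\{x\}}$, so the solution space has dimension at most $8+3$.

If $\deg x=3$, the new body has three vertices. The infinitesimal rotation of $\mathbb R^4$ about their plane, with all other unknowns zero, is a nonzero element of $\ker\Phi$. The image of $\Phi$ then has dimension at most 10. ∎

*Proof of Theorem 4.1.* By passing to a spanning subgraph, we may assume that $G$ is minimally rigid. We use induction on $n$. If $n\le5$, then $G^2$ is complete, since two nonadjacent vertices each have at least two neighbors among at most three other vertices.

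Let $n\ge6$. Suppose that some vertex $v$ has degree two. Then $G-v$ is minimally rigid, so $(G-v)^2$ is 4-rigid by induction. Lemma 2.1(c), applied to $N[v]$, shows that $v$ has at least four neighbors in $G^2$. Hence $G^2$ is 4-rigid.

Otherwise the minimum degree is at least three. Each $N[W]$ is a proper tight set, so the hypothesis of Lemma 4.4 holds by induction. Part (a) of that lemma completes the proof. ∎

## 5. Graphs with the smallest triangular complement

Let $Q$ be the minimally rigid graph on $\{1,\dots,6\}$ with edges
$$12,\ 13,\ 23,\ 24,\ 25,\ 34,\ 35,\ 46,\ 56 .$$

**Theorem 5.1.** *Let $G$ be minimally rigid with $n\ge4$ vertices. Then $|E'|\ge2n-7$. Equality holds if and only if $n\le5$, or $G\cong T_n$, or $G\cong Q$.*

*Proof.* Theorem 4.1 gives $(2n-3)+|E'|\ge4n-10$, which is the bound. Call $G$ *extremal* if equality holds. The strips are extremal. So is every minimally rigid graph with $n\in\{4,5\}$, because its square is complete.

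For $n=6$, the graph is extremal exactly when $G^2\neq K_6$. In that case two vertices have disjoint closed neighborhoods, say $N[1]=\{1,2,3\}$ and $N[6]=\{4,5,6\}$. The other five edges lie in $\{2,3,4,5\}$. If the missing pair is $23$ or $45$, then $G\cong Q$. Otherwise $G\cong T_6$. Both graphs are extremal.

Now let $G$ be extremal with $n\ge7$, and use induction on $n$. The edge equations of $G^2$ in $\mathbb R^4$ are independent, which has two consequences.

- The maximum degree of $G$ is at most four, because $G^2$ contains no $K_6$.
- Every tight set $X$ with $|X|\ge4$ induces an extremal graph, because $G[X]^2$ has at most $4|X|-10$ edges.

**Case 1: some vertex $v$ has exactly two neighbors $a,a'$.** The graph $G-v$ is extremal, so it is a strip or $Q$. Comparing the edge counts of $G^2$ and $(G-v)^2$ shows that $v$ has degree at most four in $G^2$. Thus $|N[a]\cup N[a']|\le4$, where the neighborhoods are taken in $G-v$.

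In $Q$, the closed neighborhoods of any two vertices cover at least five vertices. In $T_{n-1}$, the only pairs covering at most four are $\{1,2\}$ and $\{n-2,n-1\}$. Hence $G\cong T_n$.

**Case 2: all degrees are three or four.** We derive a contradiction. The hypothesis of Lemma 4.4 holds by Theorem 4.1. Deleting any two edges of $G^2$ gives a motion space of dimension 12, so $G$ has no core by Lemma 4.4(b).

*Claim. Let $X$ be maximal among the proper tight sets. Then there is no edge $xa$ with $N[a]\subseteq X$ and $d_X(x)=2$.*

Every vertex $c\notin X$ has at most one neighbor in $X$. Otherwise $X\cup\{c\}$ would be tight, hence equal to $V$, and $c$ would have degree two. Suppose that an edge $xa$ as in the claim exists, and put
$$D=\{ac:\ c\in N(x)\setminus X\}.$$
These pairs lie in $E'$, and each has $x$ as its only common neighbor. Since $|D|=\deg x-2$, the motion space of $G^2-D$ has dimension 11 if $\deg x=3$, and 12 if $\deg x=4$. Both contradict Lemma 4.4(c), which proves the claim.

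We now find such an edge. Since $\sum_v(\deg v-4)=-6$, exactly six vertices have degree three, and each lies in four closed neighborhoods. Also $\sum_vb(N[v])=2|E'|=4n-14$. Summing (2) over the sets $N[v]$ gives
$$-24=2(4n-14)-6n-\sum_vs(N[v]),\qquad\text{so}\qquad\sum_vs(N[v])=2n-4 .$$
Hence some $Y=N[v]$ has $s(Y)\le1$. We have $4\le|Y|\le5\le n-2$, so $b(Y)\ge2$. As $Y$ is not a core, $s(Y)=1$. There are two possibilities.

(i) *$s_1(Y)=1$ and $s_2(Y)=0$.* Then $R=N[Y]$ is tight, $|R|\ge6$, and $N(Y)$ spans no edge. If $R=V$, each $y\in N(Y)$ has $d_Y(y)\ge3$, and (1) gives $s_2(Y)\le1-b(Y)<0$. So $R$ is proper.

(ii) *$s_1(Y)=0$ and $s_2(Y)=1$.* By (1) and Lemma 2.1(a), one vertex $y_1\in N(Y)$ has a single neighbor in $Y$, and all the others have two. Then $R=N[Y]\setminus\{y_1\}$ is a proper tight set with $|R|\ge5$.

In either situation, let $X$ be a maximal proper tight set containing $R$.

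If $|X|\ge6$, then $G[X]$ is a strip or $Q$ by induction. In both graphs, vertex 1 has degree two and is adjacent to vertex 3, which has degree four. Vertex 3 can have no further neighbor in $G$. This contradicts the claim.

If $|X|=5$, then (ii) holds and $X=R=Y\cup\{x\}$ with $d_X(x)=2$. One of the two neighbors of $x$ in $Y$, say $a$, is not adjacent to $y_1$. Then $N[a]\subseteq X$, which again contradicts the claim. ∎

## 6. Application and examples

In sensor network localization, the distances in $G'$ can be obtained by measuring the angles between neighboring edges. Theorem 4.1 shows that the resulting data tolerate the loss of agents.

**Corollary 6.1.** *Let $G$ be 2-rigid with $n\ge6$, and let $u,v$ be distinct vertices. Then $G^2-v$ is 3-rigid and $G^2-u-v$ is 2-rigid. Moreover, the edge lengths of $G^2-v$ determine each of its generic planar realizations up to congruence.*

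*Proof.* By Whiteley's coning theorem [9], a graph is $d$-rigid if and only if adding a vertex adjacent to all others makes it $(d+1)$-rigid. Hence deleting any vertex of a $(d+1)$-rigid graph leaves a $d$-rigid graph. Apply this twice, starting from Theorem 4.1.

The last statement follows from Tanigawa's theorem [14]: a graph that remains $d$-rigid after the deletion of any one vertex is generically globally rigid in $\mathbb R^d$. ∎

**Example 6.1.** The simulations in [1] compare four minimally rigid graphs on six agents, one with $|E'|=5$ and three with $|E'|=6$. By Theorem 5.1, the first has the smallest possible complement. For seven or more agents, minimizing $|E'|$ selects a single topology, the strip.

**Example 6.2.** Rigidity cannot be replaced by 3-connectivity in Theorem 4.1. The prism over a cycle of length $l\ge11$ is 3-connected and has $2l$ vertices. Its square is 7-regular, so it has $7l<8l-10$ edges and is not 4-rigid.

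## 7. Conclusions and Future Works

Adding the triangular complement turns generic rigidity in the plane into generic rigidity in $\mathbb R^4$. This gives the sharp bound $|E'|\ge2n-7$ for minimally rigid graphs, with the strip as the only extremal graph when $n\ge7$. These results concern the graph alone. They do not settle the conjecture of [1] that a smaller complement lowers the control cost.

A natural next question is whether $G^k$ is $kd$-rigid whenever $G$ is $d$-rigid. The case $d=1$ follows by adding vertices one at a time, Theorem 4.1 is the case $k=d=2$, and powers of paths show that $kd$ would be best possible. Our argument gains exactly two dimensions, and we leave the general question open.
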